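# Point masses in aggregate data problems: collapse of the Tikhonov density and a sharp threshold for localization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty quantification; Aggregate data problems; Regularization; Moment problems; Best entropy estimates

## Abstract

Tikhonov regularization estimates the distribution of a parameter across an ensemble of dynamical systems by a density of small $L^2$-norm that is consistent with observed averages. We ask whether it recovers the continuous part of the distribution when a fraction of the ensemble shares one parameter value. We study an ensemble of oscillators, for which the data are the first $n$ noiseless trigonometric moments of a positive Lipschitz density on the circle plus finitely many atoms. When the moments are matched exactly and the $L^r$-norm is minimized, with $r>1$, we prove that the $L^1$ error on each closed arc without atoms has exact order $\min\{1,n^{(3r-5)/4}\}$. Thus the density is recovered if and only if $r<5/3$. For $r>5/3$, which includes Tikhonov regularization, the measure of the support of the estimate tends to zero. For one atom and $r=2$ it has exact order $n^{-1/6}$, and if the constraints are relaxed to a quadratic loss, no choice of the regularization parameter recovers a nonconstant density. We also prove a partial analogue on the $d$-dimensional torus, for exactly matched moments with frequencies in a ball: along a subsequence, the Tikhonov density vanishes on at least a fraction $d/(d+2)-o(1)$ of the torus.

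## 1. Introduction

In an aggregate data problem, one observes averages of quantities of interest (QoIs) over an ensemble of systems and seeks the distribution of their parameters [1]. Meyers et al. [2] select a density by Tikhonov regularization. Villalón et al. [3] interpret this choice as a maximum *a posteriori* estimate, and show that the optimal density is the positive part of an affine combination of the QoIs.

The method searches among square-integrable densities, but the true distribution need not have one. In Scenario B of [3, Section 6.2], each system is in a normal state with probability $1/2$, and otherwise has a leak of random size. The distribution of the leak is then an atom plus a density. One expects the estimate to represent the atom by a narrow peak, and to approach the density elsewhere as more QoIs are observed. We call this property *localization*, and we ask whether it holds.

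Minimum-norm solutions of moment problems are classical in approximation theory and spectral estimation [4–6], and a related construction appears in kinetic theory [7]. The closest convergence results are those of Borwein and Lewis [8,9]. The estimates converge weakly as measures, and for objectives such as the $L^r$-norm they converge in norm if the true density has finite objective value. An atom makes that value infinite. Budišić and Putinar [10] treat singular measures by transforming the moments before optimizing, and [11,12] study other reconstructions of singular or mixed measures. For Burg's entropy on the circle, a theorem of Máté, Nevai and Totik [13] shows that the singular part is harmless: the estimates converge in measure to the density whenever it is positive almost everywhere. To our knowledge, localization has not been studied for the $L^r$-norm.

### 1.1. Contributions

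Consider the oscillators
$$\dot x_1=-\theta x_2,\qquad \dot x_2=\theta x_1,\qquad x(0)=(1,0),$$
with random frequency $\theta$. The average states at times $1,\dots,n$ are the first $n$ trigonometric moments of the law of $\theta$. Suppose that this law is a positive Lipschitz density on the circle plus finitely many atoms, and that the moments are known exactly. Our contributions are the following.

(i) **A sharp threshold:** The density of least $L^r$-norm with these moments localizes if and only if $r<5/3$, and we find the exact order of its error (Theorem 1).

(ii) **Collapse:** For $r>5/3$ the measure of its support tends to zero, however small the atoms are. For one atom we find the exact rate, which is $n^{-1/6}$ for Tikhonov regularization (Theorem 2).

(iii) **The regularization parameter:** For one atom, $r=2$ and a quadratic loss, the estimate tends to zero in measure whenever the parameter tends to zero. No sequence of parameters recovers a nonconstant density (Theorem 3).

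(iv) **Several parameters:** With exact constraints in a ball of frequencies, Tikhonov regularization fails to localize on the torus of every dimension (Theorem 4).

The threshold has a simple explanation. The moments force the peak at an atom to have width of order $n^{-3/2}$, so it costs $n^{3(r-1)/2}$. One more moment then costs about $n^{(3r-5)/2}$. This marginal cost is tied to the highest harmonic of the dual solution, which is felt on the whole circle.

### 1.2. Organization

Section 2 introduces the model. Section 3 treats exact constraints, Section 4 the quadratic loss, and Section 5 several parameters. Sections 6 and 7 discuss the results. The proofs are in the appendices.

## 2. Tikhonov regularization for an ensemble with atoms

### 2.1. The model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T^d$, norms and measures $|\cdot|$ of sets refer to normalized Lebesgue measure. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $k\in\mathbb Z^d$ of Euclidean norm at most $n$. For a measure $\nu$, write $\hat\nu(k)=\int e^{-ik\cdot\theta}d\nu$ and $S_n\nu=\sum_{|k|\le n}\hat\nu(k)e^{ik\cdot\theta}$, and let $\|\nu\|$ be its total variation.

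The true distribution is a probability measure
$$\Pi=f\,d\theta+\sum_{j=1}^J m_j\delta_{\theta_j}.$$
We use two sets of hypotheses.

**(H1)** $J\ge1$, the $\theta_j$ are distinct, $m_j>0$, and $0<\inf f\le\sup f<\infty$.

**(H2)** In addition to (H1), $d=1$ and $f$ is Lipschitz on $\mathbb T$.

For $r>1$, let $\rho_n$ be the solution and $E_n$ the optimal value of
$$\underset{\rho\ge0}{\text{minimize}}\ \int\rho^r\quad\text{subject to}\quad S_n\rho=S_n\Pi. \tag{1}$$
For $\lambda>0$, let $\rho_{n,\lambda}$ solve
$$\underset{\rho\ge0}{\text{minimize}}\ \ \lambda\|\rho\|_2^2+\|S_n(\rho-\Pi)\|_2^2\quad\text{subject to}\quad\int\rho=1. \tag{2}$$
Problem (1) with $r=2$ is [3, (14)]. Problem (2) is [3, (13)] with the quadratic loss, up to a rescaling of $\lambda$. The constraints in (1) imply that $\rho_n\to\Pi$ weakly.

We write $u\lesssim v$ if $u\le Cv$ for all large $n$ with $C$ independent of $n$, and $u\asymp v$ if also $v\lesssim u$. The positive constants $c,C$ may change from line to line.

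### 2.2. Classical tools

For $d=1$ we put $z=e^{i\theta}$ and regard $q\in\mathcal T_n$ as a Laurent polynomial. Besides the inequalities of Jensen and Bernstein, we use two standard results [14,15].

*Jackson's theorem.* For Lipschitz $g$ there is $g_n\in\mathcal T_{n-1}$ with $\|g-g_n\|_\infty\le C\,\mathrm{Lip}(g)/n$. Hence, if a measure $\tau$ annihilates $\mathcal T_n$, then
$$\Big|\int g\,d\tau\Big|\le C\,\mathrm{Lip}(g)\,\|\tau\|/n. \tag{3}$$

*Kolmogorov's theorem.* Let $\mathcal C\nu(z)=\sum_{k\ge1}\hat\nu(k)z^k$, and let $H$ be holomorphic in the unit disc with $\operatorname{Re}H\ge0$. On the circle, with an absolute constant,
$$|\{|\mathcal C\nu|>t\}|+|\{|S_n\nu|>t\}|\le\frac{C\|\nu\|}{t},\qquad|\{|H|>t\}|\le\frac{C|H(0)|}{t}. \tag{4}$$

### 2.3. The dual polynomial and the cost of an atom

The form of the solution is well known [3,4,6]. Appendix A.1 has a short proof.

**Proposition 1.** *Assume (H1). Then (1) has a unique solution, and $\rho_n=(p_n)_+^{1/(r-1)}$ for some $p_n\in\mathcal T_n$.*

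The next result, proved in Appendix A.2, gives the cost of an atom.

**Proposition 2.** *Assume (H1), and let $a=(r-1)d(d+2)/2$. Then $E_n\asymp n^a$ and $\int|p_n|\lesssim n^a$.*

## 3. Analysis of the problem with exact constraints

In this section we assume (H2), so that $a=3(r-1)/2$.

### 3.1. An identity at the highest frequency

The cost $E_n$ is dominated by the peaks. To see what happens elsewhere, we test the constraints against functions that vanish at the atoms. Put $z_j=e^{i\theta_j}$ and
$$Q(z)=\prod_{j=1}^J(z-z_j),\qquad H(z)=\frac1J\sum_{j=1}^J\frac{z_j+z}{z_j-z},\qquad B=\frac{H-1}{H+1}.$$
This is the usual construction of a Blaschke product from a discrete measure [15]. We have $B=\sum_{l\ge1}b_lz^l$ with $|b_l|\le CR_0^l$ for some $R_0\in(0,1)$. On the circle define
$$W=1-\operatorname{Re}B,\qquad V=\operatorname{Im}B.$$
There $H=iv$ with $v=J^{-1}\sum_j\cot((\theta-\theta_j)/2)$, so $W=2/(1+v^2)$ and $V=2v/(1+v^2)$. It follows that
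$$W\asymp|Q|^2,\qquad V(\theta_j)=0,\qquad V'(\theta_j)=J. \tag{5}$$
Fix $R\in(R_0,1)$. For $q\in\mathcal T_n$, define the polynomial $P_q=Q^2z^nq$ and put $M(q)=\max_{|z|=R}|P_q(z)|$. By Cauchy's formula and (5),
$$M(q)\le C\int|P_q|\le C\int W|q|. \tag{6}$$

**Proposition 3.** *Let $n\ge J$, let $q\in\mathcal T_n$, and let $\tau$ be a real measure that annihilates $\mathcal T_n$. Then*
$$\Big|\int Wq\,d\tau\Big|+\Big|\int(nWq+Vq')\,d\tau\Big|\le C\,M(q)\int W\,d|\tau|. \tag{7}$$
*If $J=1$ and $\theta_1=0$, then $W=1-\cos\theta$, $V=\sin\theta$, and*
$$\int Wq\,d\tau=-\operatorname{Re}\big(\hat q(-n)\hat\tau(n+1)\big),\qquad\int(nWq+Vq')\,d\tau=0. \tag{8}$$

The proof is in Appendix B.1. For one atom, $q\mapsto nWq+Vq'$ is a generator of the classical action of Möbius maps on $\mathcal T_n$. We use it as in a Pohozaev identity [16]: the term with $V$ dilates the peaks and measures their cost, while the term with $W$ sees the rest of the circle. Appendix B.2 derives the following consequence.

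**Proposition 4.** *Let $Z_n=\int W\,p_n\,(\rho_n-f)$. Then*
$$Z_n\asymp n^{(3r-5)/2}\qquad\text{and}\qquad\int W|p_n|\lesssim1+Z_n.$$

### 3.2. The threshold for localization

Our main result is proved in Appendix B.3.

**Theorem 1.** *Assume (H2) and let $r>1$. On every closed arc $I$ of positive length that contains no atom,*
$$\int_I|\rho_n-f|\asymp\min\{1,\;n^{(3r-5)/4}\}.$$
*If $r\ge5/3$, no subsequence of $\rho_n$ converges to $f$ in measure on any set of positive measure. If $r>5/3$, then $|\{\rho_n>0\}|\to0$.*

The lower bound holds on every arc, so the effect of an atom is not confined to a neighborhood of it.

### 3.3. The size of the support

**Theorem 2.** *Assume (H2) and let $r>5/3$. Then*
$$|\{\rho_n>0\}|\gtrsim n^{-(3r-5)/(2r+2)}.$$
*If $J=1$, the two sides have the same order. In particular, for one atom and $r=2$,*
$$|\{\rho_n>0\}|\asymp n^{-1/6}.$$

The proof is in Appendix B.4. It also shows that, away from the atoms, an arc of length $1/n$ carries mass $O(1/n)$. The continuous part of $\Pi$ is therefore represented by a comb of narrow spikes.

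## 4. The effect of the regularization parameter

The quadratic loss allows a wider peak, so one may hope that a suitable $\lambda$ restores localization. Appendix C shows that it does not.

**Theorem 3.** *Assume (H2) with $J=1$, and let $\lambda_n>0$.*

*(i) If $\lambda_n\to0$, then $\rho_{n,\lambda_n}\to0$ in measure.*

*(ii) If $f$ is not constant, or if $(\lambda_n)$ is bounded, then no subsequence of $\rho_{n,\lambda_n}$ converges to $f$ in measure.*

## 5. Several parameters

In higher dimensions a different argument gives a partial result, with no smoothness assumption on $f$. It is proved in Appendix D.

**Theorem 4.** *Assume (H1), let $d\ge1$ and $r>1+2/(d+2)$, and let $n$ range over $[1,\infty)$. Then*
$$\liminf_{n\to\infty}|\{\rho_n>0\}|\le\frac{2}{(r-1)(d+2)}<1.$$
*In particular, $\rho_n$ does not converge to $f$ in measure. For $r=2$ the bound is $2/(d+2)$.*

## 6. Discussion

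With exact constraints, weak convergence survives the collapse, so expectations of fixed continuous functions are still estimated consistently. The values and level sets of the density are not. Under (H2), the Tikhonov estimate eventually assigns zero density to almost all of the circle, although the true density is bounded below.

Theorem 1 also suggests a remedy in the setting it covers. For $r=3/2$ the dual problem is still finite-dimensional, convex and differentiable, the solution is $(p_n)_+^2$, and the error away from the atoms has order $n^{-1/8}$.

Our results concern trigonometric QoIs, the uniform reference measure and noiseless data. They do not cover the flow network of [3] that motivated the question. Theorem 1 does carry over to algebraic moments on $[-1,1]$ with the arcsine reference measure, by the substitution $x=\cos\theta$, because the solution for an even measure is even.

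## 7. Conclusion

For trigonometric moments of a positive Lipschitz density on the circle plus finitely many atoms, the minimum $L^r$-norm estimate localizes exactly when $r<5/3$. Tikhonov regularization lies above this threshold and collapses. For $d\ge2$ we have proved only the failure in Theorem 4. The exact threshold there, and whether the collapse is complete, remain open.

## Appendix A. Proofs of the results in Section 2

Throughout the appendices, $r'=r/(r-1)$. We write $\rho,p$ for $\rho_n,p_n$ when no confusion arises.

### A.1. Proof of Proposition 1

The function $p\mapsto\int p\,d\Pi-\frac1{r'}\int p_+^{r'}$ is concave and differentiable on $\mathcal T_n$. It tends to $-\infty$ along the ray through any $p\ne0$. This is due to the second term if $p_+\ne0$, and to the first term and $f>0$ otherwise. Hence it has a maximizer $p$, and stationarity says that $\rho=p_+^{1/(r-1)}$ is feasible for (1). For every $\tilde\rho\ge0$ we have the pointwise inequality
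$$\tfrac1r\tilde\rho^{\,r}\ge\tfrac1r\rho^r+p(\tilde\rho-\rho). \tag{A.1}$$
If $\tilde\rho$ is feasible, the last term integrates to zero, so $\rho$ is optimal. Uniqueness follows from strict convexity. ∎

### A.2. Proof of Proposition 2

*Upper bounds.* Let $\kappa_w$ be the uniform probability density on $[-w,w]^d$. Since $|1-\hat\kappa_w(k)|\le|k|^2w^2$, we have $\|S_n(\delta_0-\kappa_w)\|_\infty\le Cn^{d+2}w^2$. Take $w=cn^{-(d+2)/2}$ with $c$ small, and put
$$\tilde\rho=f+\sum_jm_j\big(\kappa_w+S_n(\delta_0-\kappa_w)\big)(\cdot-\theta_j). \tag{A.2}$$
Then $\tilde\rho$ is feasible, $\tilde\rho\ge f/2$, and $\int\tilde\rho^{\,r}\lesssim w^{-d(r-1)}\asymp n^a$. This gives $E_n\lesssim n^a$. Since $\int p\tilde\rho=\int p\rho\ge0$, Hölder's inequality gives
$$\int p_-\tilde\rho\le\int p_+\tilde\rho\le\|\rho\|_r^{r-1}\|\tilde\rho\|_r\lesssim n^a.$$
As $\tilde\rho$ is bounded below, $\int|p|\lesssim n^a$.

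*Lower bound.* Assume $\theta_1=0$. Let $N=\lfloor n/(2d(d+1))\rfloor$ and
$$K(\theta)=\prod_{i=1}^d\Big(\frac{\sin(N\theta^{(i)}/2)}{N\sin(\theta^{(i)}/2)}\Big)^{2d+2},\qquad\omega(\theta)=\sum_{i=1}^d(1-\cos\theta^{(i)}), \tag{A.3}$$
where $\theta^{(i)}$ are the coordinates of $\theta$. Both $K$ and $\omega K$ belong to $\mathcal T_n$, and $0\le K\le K(0)=1$. Moreover $\int\omega K\lesssim n^{-d-2}$, and $K(\theta_j)\lesssim n^{-2d-2}$ for $j\ne1$. The constraints therefore give
$$\int K\rho\ge m_1,\qquad\int\omega K\rho\lesssim n^{-d-2}.$$
For $w=Cn^{-(d+2)/2}$ with $C$ large, the second bound gives $\int_{|\theta|>w}K\rho\le m_1/2$. Hence $\int_{|\theta|\le w}\rho\ge m_1/2$, and Hölder's inequality gives $E_n\gtrsim w^{-d(r-1)}\asymp n^a$. ∎

## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Proposition 3

The Taylor coefficients of $z^nq=P_q/Q^2$ are $\hat q(j-n)$, $j\ge0$. Cauchy's estimates on $|z|=R$ give
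$$|\hat q(j-n)|\le CR^{-j}M(q).$$
Let $T(z)=\sum_{l\ge1}\hat\tau(n+l)z^l$. Since $\hat\tau$ vanishes on $[-n,n]$ and $n\ge J$, the $l$-th Taylor coefficient of $Q^2T$ is $\widehat{Q^2\tau}(n+l)$. By (5), it is at most $C\int W\,d|\tau|$ in modulus. Hence $|T|\le C\int W\,d|\tau|$ on $|z|=R$, and
$$|\hat\tau(n+l)|\le CR^{-l}\int W\,d|\tau|.$$
For $l\ge1$, the vanishing of $\hat\tau$ on $[-n,n]$ also gives
$$\int z^{-l}q\,d\tau=\sum_{j=0}^{l-1}\hat q(j-n)\hat\tau(n+l-j),$$
$$\int z^{-l}(q'+inq)\,d\tau=i\sum_{j=0}^{l-1}j\,\hat q(j-n)\hat\tau(n+l-j).$$
Multiply by $\bar b_l$ and sum over $l$. Since $\sum_l l^2(R_0/R)^l<\infty$, both $\int\bar Bq\,d\tau$ and $\int\bar B(q'+inq)\,d\tau$ are bounded by the right side of (7). Finally, $\int q\,d\tau=0$ and
$$\operatorname{Re}(\bar Bq)=q-Wq,\qquad\operatorname{Im}\big(\bar B(q'+inq)\big)=nq-(nWq+Vq').$$
This proves (7). If $J=1$ and $\theta_1=0$, then $B=z$. Only $l=1$ and $j=0$ occur, which gives (8). ∎

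### B.2. Proof of Proposition 4

The measure $\tau=\rho-\Pi$ annihilates $\mathcal T_n$, and $\|\tau\|\le2$. Since $W$ vanishes at the atoms, $Z_n=\int Wp\,d\tau$. Put $X=\int W(\rho^r+|p|)$. Considering $p\le0$ and $p>0$ separately, we find the pointwise bound
$$p(\rho-f)=\rho^r-fp\ge c(\rho^r+|p|)-C. \tag{B.1}$$
Thus $X\le C(1+|Z_n|)$.

Now use (7) and (6) with $q=p$. The function $V$ vanishes at the atoms, and $p'\rho=(\rho^r)'/r'$. Integration by parts gives
$$nZ_n=\frac1{r'}\int V'\rho^r-\int(Vf)'p+O(X). \tag{B.2}$$
By Proposition 2, every term on the right is $O(n^a)$. Hence $|Z_n|\lesssim n^{a-1}$, and then $X\lesssim1+n^{a-1}=o(n^a)$.

Near the atoms, $V'$ and $(Vf)'=V'f+Vf'$ are bounded below by a positive constant, by (5). Elsewhere $W$ is bounded below. Therefore $V'\ge c-CW$ and $(Vf)'\ge-CW$ almost everywhere, and (B.2) gives
$$nZ_n\ge cE_n-CX-C\int p_+.$$
Here $\int p_+\le E_n^{1/r'}=o(n^a)$. By Proposition 2, $Z_n\gtrsim n^{a-1}$. Since $a-1=(3r-5)/2$, the proof is complete. ∎

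### B.3. Proof of Theorem 1

Put
$$g=f^{r-1},\qquad y=p-g,\qquad e=\rho-f,\qquad\varepsilon=n^{(3r-5)/4},\qquad A=\max\{\varepsilon,\varepsilon^2\}.$$
Note that $1/n=o(\varepsilon^2)$ and $1/n=o(\varepsilon)$. By (3) applied to $Wg$, and by Proposition 4,
$$\int Wye=Z_n+O(1/n)\asymp\varepsilon^2. \tag{B.3}$$

*The upper bound.* The map $t\mapsto t_+^{1/(r-1)}$ is nondecreasing, and it is bi-Lipschitz on $[\frac12\min g,\,2\max g]$. If $p$ lies in this interval, then $|e|$ and $|y|$ are comparable. Otherwise both are bounded below. Consequently
$$|e|\ge c\min\{1,|y|\},\qquad ye\ge c\min\{|y|,y^2\},\qquad ye\ge c\min\{|e|,e^2\}. \tag{B.4}$$
Combining (B.3), (B.4), the Cauchy–Schwarz inequality and $\int|e|\le2$, we get
$$\int W|y|\lesssim A,\qquad\int W|e|\lesssim\min\{1,\varepsilon\}. \tag{B.5}$$
Since $W$ is bounded below on $I$, this proves the upper bound.

*The lower bound.* Take $g_n$ from Jackson's theorem and let $q=p-g_n$, so that $q=y+O(1/n)$ uniformly. By (B.3), $\int Wq\,d\tau\asymp\varepsilon^2$. Since $\int W\,d|\tau|=\int W|e|$, the bounds (7) and (B.5) yield
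$$M(q)\gtrsim\frac{\varepsilon^2}{\min\{1,\varepsilon\}}=A,\qquad\int|P_q|\lesssim A.$$
Apply the Poisson–Jensen inequality to $P_q/A$ at a point of $|z|=R$ where $|P_q|=M(q)$. The Poisson kernel of this point is bounded above and below, and $\int\log^+|P_q/A|\lesssim1$. Hence $\int\log^-|P_q/A|\lesssim1$. As $|P_q|\le C|q|$ on the circle, we obtain for large $n$
$$|\{|q|\le tA\}|\le\frac{C}{\log(1/t)},\qquad0<t<\tfrac12. \tag{B.6}$$

Given a set $F$ of positive measure, fix $t$ so that the right side is less than $|F|/2$. On at least half of $F$ we then have $|y|\ge tA/2$ for large $n$. By (B.4), $|e|\gtrsim\min\{1,\varepsilon\}$ there. This proves the lower bound and the second assertion.

*Collapse.* If $r>5/3$, then $A\to\infty$. Since $\int\rho=1$, the set $\{p\ge A^{1/2}\}$ has measure at most $A^{-1/(2r-2)}$. On $\{0<p<A^{1/2}\}$ we have $|q|\le2A^{1/2}$ for large $n$, so this set has measure $O(1/\log A)$ by (B.6). ∎

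### B.4. Proof of Theorem 2

For one atom we can improve (B.6).

**Lemma 1.** *Let $W=1-\cos\theta$. Suppose that $\tau=h\,d\theta-m\delta_0$ annihilates $\mathcal T_n$, where $h$ is real and bounded. Let $q\in\mathcal T_n$ satisfy $qh\ge-b$ with $b\ge0$, and suppose that $Z=\int Wqh>0$. Then, with an absolute constant,*
$$|\{|q|<t\}|\le C\Big(\sqrt{t\|\tau\|/Z}+b/Z\Big),\qquad t>0.$$

*Proof.* The function $\mathcal C\tau=\mathcal Ch-mz/(1-z)$ vanishes to order $n+1$ at the origin. Therefore
$$G(z)=-z^{-1}(1-z)^2\,q(z)\,\mathcal C\tau(z)$$
belongs to the Hardy space $H^2$. Almost everywhere on the circle, $-z^{-1}(1-z)^2=2W$ and $2\operatorname{Re}\mathcal C\tau=h$, the latter because $\int h=m$. Thus $\operatorname{Re}G=Wqh\ge-2b$ there, and $\operatorname{Re}G(0)=Z$.

It follows that $1/(G+2b)$ has positive real part in the disc, and modulus at most $1/Z$ at the origin. By (4),
$$|\{|G|<u\}|\le C(u+2b)/Z,\qquad u>0.$$
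On the circle $|G|\le4|q||\mathcal C\tau|$. Using (4) again, for every $s>0$,
$$|\{|q|<t\}|\le|\{|G|<4ts\}|+|\{|\mathcal C\tau|>s\}|\le C\Big(\frac{ts+b}{Z}+\frac{\|\tau\|}{s}\Big).$$
Take $s=\sqrt{Z\|\tau\|/t}$. ∎

We now prove the theorem. Write $Z=Z_n$, which tends to infinity. By Proposition 4, the claimed order is $Z^{-1/(r+1)}$.

*The upper bound.* Let $J=1$ and $\theta_1=0$. By (B.1), Lemma 1 applies with $q=p$, $h=\rho-f$ and $b=C$. For $t\ge1$,
$$|\{p>0\}|\le|\{p\ge t\}|+|\{|p|<t\}|\lesssim t^{-1/(r-1)}+\sqrt{t/Z}+1/Z.$$
Take $t=Z^{(r-1)/(r+1)}$.

*The lower bound.* Divide a fixed closed arc without atoms into $n$ equal cells $I_i$. Let $I_i^*$ be the concentric arc three times as long as $I_i$.

Let $K_i$ be the kernel (A.3) translated to the center of $I_i$. Then $K_i\ge c$ on $I_i$ and $\int K_i\,d\Pi\lesssim1/n$, so $\int_{I_i}\rho\lesssim1/n$. The total mass of the cells is bounded below, by weak convergence. Hence at least $c_1n$ cells have mass $\gtrsim1/n$, for some $c_1>0$.

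The polynomial $u=|Q|^2p\in\mathcal T_{n+J}$ has $\|u\|_1\lesssim Z$, by Proposition 4. Bernstein's inequality in $L^1$ gives
$$\sum_i\sup_{I_i^*}|u''|\lesssim n\|u''\|_1+\|u'''\|_1\lesssim n^3Z.$$
So at least $c_1n/2$ cells have both mass $\gtrsim1/n$ and $\sup_{I_i^*}|u''|\lesssim n^2Z$.

Fix such a cell, and put $U=\max_{I_i}u>0$ and $w=n\,|I_i^*\cap\{p>0\}|$. On $I_i^*$ the ratio $u/p$ is bounded above and below. The bound on the mass therefore gives $w\gtrsim U^{-1/(r-1)}$. Starting at a point where the maximum $U$ is attained, move in a direction in which the derivative of $u$ is nonnegative. Taylor's formula gives $w\gtrsim\min\{1,\sqrt{U/Z}\}$.

Use the first bound if $U\le Z^{(r-1)/(r+1)}$, and the second otherwise. In both cases $w\gtrsim Z^{-1/(r+1)}$. The arcs $I_i^*$ have bounded overlap, so summing over the cells completes the proof. ∎

## Appendix C. Proof of Theorem 3

Assume $\theta_1=0$. Write $m=m_1$, $\lambda=\lambda_n$, $\rho=\rho_{n,\lambda}$ and $\sigma=\rho-\Pi$. The optimality condition for (2) says that $\rho$ is the $L^2$-projection of $-\lambda^{-1}S_n\sigma$ onto the probability densities. Hence, for some $\gamma=\gamma_n\in\mathbb R$,
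$$\rho=p_+,\qquad\lambda p=-\gamma-S_n\sigma. \tag{C.1}$$
Integrating, we get $\gamma=-\lambda\int p\ge-\lambda$ and $\lambda\int|p|=\gamma+2\lambda$. It suffices to consider subsequences along which $\lambda$ and $\gamma$ have limits, possibly infinite.

### C.1. Unbounded parameters

If $\lambda\to\infty$, then $p+\gamma/\lambda\to0$ in measure, by (C.1) and (4). Any limit in measure of $\rho$ is then constant.

If $\lambda$ is bounded and $\gamma\to\infty$, then $|\{\rho>0\}|\le|\{|S_n\sigma|>\gamma\}|\le C/\gamma\to0$.

From now on $\lambda$ and $\gamma$ are bounded. Put
$$\psi(t)=t_++\lambda t,\qquad f_\gamma=f-\gamma,\qquad h=\psi(p)-f_\gamma.$$
By (C.1), the measure $\tau=h\,d\theta-m\delta_0$ annihilates $\mathcal T_n$, and $\|\tau\|\lesssim1$. Define
$$Z=\int Wph,\qquad\mathcal E=\int(\rho^2+\lambda p^2).$$
The second identity in (8) and integration by parts give
$$nZ=\frac12\int(\rho^2+\lambda p^2)\cos\theta-\int(f_\gamma\sin\theta)'p.$$
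Since $\cos\theta=1-W$ and $ph=\rho^2+\lambda p^2-f_\gamma p$, this becomes
$$\Big(n+\frac12\Big)Z=\frac12\mathcal E-\int Yp,\qquad Y=(f_\gamma\sin\theta)'+\frac12Wf_\gamma. \tag{C.2}$$
The function $Y$ is uniformly bounded. Below we use the kernel $K$ of (A.3), for which $\|K\|_2\lesssim n^{-1/2}$ and $\|WK\|_2\lesssim n^{-5/2}$.

### C.2. The case of a positive limit for $\lambda$

Here $\int|p|\lesssim1$. Testing $\tau$ against $K$ gives $\int K\psi(p)=m+O(1/n)$, so $\mathcal E\gtrsim n$ by the Cauchy–Schwarz inequality. Then $Z\gtrsim1$ by (C.2), and $|\hat p(n)|\gtrsim1$ by (8).

Choose $f_n\in\mathcal T_{n-1}$ converging uniformly to $f$. By Jensen's inequality,
$$\int\log|p-f_n|\ge\log|\hat p(n)|\ge-C.$$
Since $\int|p-f_n|\lesssim1$, no subsequence of $p-f_n$ tends to zero in measure. As $f$ is bounded below, no subsequence of $\rho=p_+$ tends to $f$ in measure.

### C.3. The case $\lambda\to0$

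Let $\Lambda=\min\{n^{1/2},\lambda^{-1/5}\}$, which tends to infinity.

*Step 1. We show that*
$$\mathcal E\asymp n\Lambda,\qquad\int|p|\lesssim n\Lambda,\qquad|Z|\lesssim\Lambda. \tag{C.3}$$
If $\lambda\le n^{-5/2}$, let $\tilde\rho$ be given by (A.2). Otherwise let $\tilde\rho=f+m\kappa_w$ with $w=1/(n\Lambda)$. In both cases $\tilde\rho\ge f/2$, $\|\tilde\rho\|_2^2\lesssim n\Lambda$ and $\|S_n(\tilde\rho-\Pi)\|_2^2\lesssim\lambda n\Lambda$. By optimality,
$$\|\rho\|_2^2\lesssim n\Lambda,\qquad\|S_n\sigma\|_2^2\lesssim\lambda n\Lambda.$$
By (C.1), $\int p(\tilde\rho-\rho)=-\lambda^{-1}\int S_n\sigma\,S_n(\tilde\rho-\rho)=O(n\Lambda)$. Thus
$$\int p_-\tilde\rho=\int\rho\tilde\rho-\int\rho^2-\int p(\tilde\rho-\rho)\lesssim n\Lambda,$$
and so $\int|p|\lesssim n\Lambda$. Also $\lambda\|p\|_2^2=(\gamma^2+\|S_n\sigma\|_2^2)/\lambda$, and $\gamma^2/\lambda\lesssim\int|p|$. Hence $\mathcal E\lesssim n\Lambda$.

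For the reverse inequality, $\lambda\le\Lambda^{-5}$ gives $\|S_n\sigma\|_2\lesssim n^{1/2}\Lambda^{-2}$. Therefore
$$\int K\rho\ge m-o(1),\qquad\int WK\rho\lesssim n^{-3}+(n\Lambda)^{-2}\lesssim(n\Lambda)^{-2}.$$
As in Appendix A.2, $\rho$ has mass at least $m/3$ within distance $C/(n\Lambda)$ of the origin. So $\mathcal E\ge\|\rho\|_2^2\gtrsim n\Lambda$. The bound on $Z$ follows from (C.2).

*Step 2. We show that, for large $n$,*
$$\text{either}\quad\gamma\le\tfrac12\min f\quad\text{or}\quad\lambda>1/n. \tag{C.4}$$
Let $g=\psi^{-1}(f_\gamma)$ and $y=\lambda(p-g)$. Then
$$\|g\|_\infty+\mathrm{Lip}(g)\lesssim1/\lambda,\qquad\lambda g=-(\gamma-f)_++O(\lambda).$$
Since $h=\psi(p)-\psi(g)$, we have $(p-g)h\ge\lambda(p-g)^2$. Using (3) for $Wg$, and then (C.3), we get
$$\int Wy^2\le\lambda\int W(p-g)h\lesssim\lambda\Lambda+\frac1n\to0,\qquad\int y^2\lesssim1+\lambda n\Lambda. \tag{C.5}$$
Consider the indices with $\lambda\le1/n$. For these, the two bounds in (C.5) are $O(n^{-4/5})$ and $O(n^{1/5})$. Splitting the circle at $|\theta|=n^{-1/2}$ and applying the Cauchy–Schwarz inequality gives $\int|y|\lesssim n^{-3/20}$. On the other hand,
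$$\int y=-\gamma+\int(\gamma-f)_++O(\lambda)=-\int\min\{f,\gamma\}+O(\lambda).$$
Thus $\gamma\to0$ along these indices, which proves (C.4).

*Step 3. We show that $Z\gtrsim\Lambda$.* If $\lambda>1/n$, then $\int|p|\lesssim n=o(n\Lambda)$, and the claim follows from (C.2) and (C.3).

If $\gamma\le\frac12\min f$, then $Y\ge0$ on a fixed neighborhood of the origin, so $Y\ge-CW$. Also $ph\ge cp_--C$, so $\int Wp_-\lesssim1+|Z|\lesssim\Lambda$. Since $\int p_+=1$, we get $-\int Yp\ge-C\Lambda$. The claim again follows from (C.2) and (C.3).

*Step 4. The set $\{f\ge\gamma\}$.* By (C.4), $\mathrm{Lip}(g)\lesssim n$, because $g=f_\gamma/(1+\lambda)$ under the first alternative. Choose $g_n\in\mathcal T_{n-1}$ with $\|g-g_n\|_\infty\lesssim1$, and let $q=p-g_n$.

The product $qh$ can be negative only where $p$ lies between $g$ and $g_n$, so $qh\ge-C$. Since $Wg_n\in\mathcal T_n$, we have $\int Wqh=Z$. On $\{f\ge\gamma\}$ the function $g$ is bounded, so $0<p<t$ implies $|q|<t+C$ there. Lemma 1 with $t=\Lambda^{1/3}$ and the bound $|\{p\ge t\}|\le1/t$ give
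$$|\{\rho>0,\ f\ge\gamma\}|\lesssim\Lambda^{-1/3}\to0.$$

*Step 5. The set $\{f<\gamma\}$.* Let $\gamma_\infty=\lim\gamma$. We have $\rho=h+g_+-y$. Here $Wh\,d\theta=W\tau$ tends weakly to zero, since $\tau$ is bounded and annihilates $\mathcal T_n$. Moreover $Wy\to0$ in $L^1$ by (C.5), and $g_+\to(f-\gamma_\infty)_+$ uniformly. Hence $W\rho\to W(f-\gamma_\infty)_+$ weakly as measures.

For $\eta>0$, the closed set $\{f\le\gamma_\infty+\eta\}$ eventually contains $\{f<\gamma\}$, and it has mass at most $2\eta$ under the limit measure. Therefore $\int_{\{f<\gamma\}}W\rho\to0$.

Steps 4 and 5 show that $\rho\to0$ in measure. Together with C.1 this proves (i), and with C.1 and C.2 it proves (ii). ∎

## Appendix D. Proof of Theorem 4

Index the problems by the integers $s=n^2$. Let $L_s$ be the number of $k\in\mathbb Z^d$ with $|k|^2\le s$, and put $\beta=(r-1)(d+2)/2>1$. By Proposition 2,
$$E_s\asymp L_s^\beta,\qquad\int|p_s|\lesssim L_s^\beta.$$
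For small $c>0$ there are infinitely many $s$ with
$$E_s-E_{s-1}>c\,(L_s-L_{s-1})\,L_s^{\beta-1}, \tag{D.1}$$
since otherwise summation would give $E_s\le C+cL_s^\beta$. Fix such an $s$. Then $L_s>L_{s-1}$, because equal sets of frequencies give equal optimal values.

The Fourier coefficients of $\rho_s$ and $\rho_{s-1}$ agree for $|k|^2<s$, and they have modulus at most one. By (A.1),
$$\frac{E_s-E_{s-1}}{r}\le\int p_s(\rho_s-\rho_{s-1})\le2(L_s-L_{s-1})\max_{|k|^2=s}|\hat p_s(k)|.$$
Together with (D.1), this gives a frequency $k$ with $|k|^2=s$ and $|\hat p_s(k)|\gtrsim L_s^{\beta-1}$.

We now use the classical bound of an extreme coefficient by the Mahler measure, cf. [17]. Every other frequency $k'$ of $p_s$ satisfies $k'\cdot k<s$. So the leading coefficient of $t\mapsto p_s(\theta+tk)$ has modulus $|\hat p_s(k)|$. Applying Jensen's inequality in $t$ and averaging over $\theta$, we get
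$$\int\log|p_s|\ge\log|\hat p_s(k)|\ge(\beta-1)\log L_s-C.$$

Let $\alpha=|\{p_s>0\}|$. The set $\{p_s>0\}$ contributes at most $(r-1)\int\rho_s=r-1$ to the left side. By concavity of the logarithm, its complement contributes at most
$$(1-\alpha)\log\frac{\int|p_s|}{1-\alpha}\le(1-\alpha)\beta\log L_s+C,$$
where the left side is read as zero if $\alpha=1$. Comparing the two bounds gives $\alpha\le1/\beta+C/\log L_s$. ∎
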